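# Universality of Multi-Period Coordination of Ramp-Limited Generators with a Single Storage Device

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard model for coordinating generators and storage has very simple parts: bounds on power, ramping and stored energy, and one balance equation per period. We show that these parts are already universal. For every dimension $d$ and every rational round-trip efficiency, we give an explicit system of $6d+6$ generators and one storage device. Under exact power balance, it emulates every control system whose transitions form a rational polytope in $[0,1]^d\times[0,1]^d$. Only the load depends on the polytope. This has two main consequences. First, on a fixed system with 60 generators, it is undecidable whether a known, eventually periodic load can be served forever. Even for loads that can, no algorithm always finds a first-day dispatch that can be continued. Second, on a fixed system with 12 generators, the consensus and gradient algorithm of Wu, Yang, Stoorvogel and Stoustrup with harmonic step sizes can need doubly exponentially many iterations in the horizon to settle within a fixed error of the optimal cost. Removing either the storage device or the ramp limits restores decidability. In the convex model with eventually periodic load, an imbalance tolerance $\epsilon$ makes a look-ahead of order $1/\epsilon$ sufficient.

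**Note to Practitioners**—Operators schedule over a finite window and expect that a long enough window will keep later days feasible. We show that no general rule for choosing the window can guarantee this under exact balance, even with perfect forecasts. Our loads are artificial, repeat only after very many periods, and drive the devices to their limits. The results restrict what can be guaranteed and do not describe typical operation. They give a reason to build an explicit balancing tolerance into the formulation.

**Index Terms**—Distributed coordination, energy storage, look-ahead horizon, ramping constraints, undecidability, universality.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $D_t$ | Load in period $t$. |
| $E_t,\ E^{\max}$ | Deliverable stored energy and its upper limit. |
| $H$ | Number of periods in one load profile, called a day. |
| $N,\ T$ | Numbers of generators and of periods. |
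| $p_{i,t}$ | Output of generator $i$. |
| $p_t^+,\ p_t^-$ | Discharging and charging power, with limits $P^+,\ P^-$. |
| $r_i^+,\ r_i^-$ | Upward and downward ramp limits. |
| $\eta$ | Round-trip efficiency. |

## I. INTRODUCTION

Ramp limits and storage both tie a dispatch decision to later ones, so distributed energy resources are scheduled over many periods at once. Distributed methods for this task include [2] and [3]. Wu, Yang, Stoorvogel and Stoustrup [1] treat ramp-limited generators together with lossy storage that carries no artificial cost. They optimize over a finite look-ahead window, relax the ban on simultaneous charging and discharging, and prove asymptotic convergence of a price iteration. Two questions remain before such a method can be relied on: how long must the window be, and how long must the iteration run?

For storage facing given prices or cost functions, the first question is well understood. Cruise *et al.* [4] derive planning horizons from the optimality conditions. Prat *et al.* [5] characterize forecast horizons exactly, and show that none need exist when later prices are unknown. With a completely known periodic load, one might expect a suitable window to be computable. Indeed, feasibility for generators alone, or for one storage device without ramp limits, is a network problem (Proposition 1).

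Negative results are known for general linear systems. Reachability is undecidable for certain nonconvex control sets and Positivity-hard for polytopic ones [6]. Stability of linear model predictive control [7] and existence of polyhedral invariants [8] are undecidable. Related questions on linear-constraint loops are surveyed in [9]. These reductions choose the system matrices freely. In the model of [1] the matrix is prescribed, device parameters are constant in time, and the only time-varying datum is one scalar load.

This paper shows that those restrictions do not simplify the problem. Theorem 1 turns any polytopic control system into a load profile for a fixed set of devices. It is a dynamic counterpart of the universality theorems for two-commodity flows [10] and three-way transportation problems [11]. We know of no earlier result of this kind for dispatch. It holds for every rational efficiency, with or without the relaxation, in the single-storage case that [1] treats as the simpler one. It gives negative worst-case answers to both questions: no computable window suffices (Theorem 2), and the iteration can take doubly exponential time (Theorem 3).

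Section II collects standard facts, and Section III gives the model and the universal system. Section IV presents the results and their limits. Section V works through the basic step, and Section VI concludes. The longer proofs are in Appendices A–C.

## II. PRELIMINARIES

A *relation of dimension $d$* is a nonempty rational polytope $R\subseteq[0,1]^d\times[0,1]^d$. A *path* for relations $R_{j_1},R_{j_2},\dots$ is a sequence $s_0,s_1,\dots$ with $(s_{k-1},s_k)\in R_{j_k}$. After an affine change of coordinates, the transitions of any rational linear system with polytopic state and input constraints form a relation.

If each column of a matrix has at most one $+1$, at most one $-1$ and no other nonzero entry, the matrix is totally unimodular. A feasible system of equations with such a matrix, integer right-hand side and integer variable bounds has an integer solution [12].

Fix a universal Turing machine $U$ with polynomial simulation overhead. Its inputs are nonempty words over $\{1,2\}$, and it answers 0, answers 1, or runs forever. The sets of inputs with answer 0 and with answer 1 are *recursively inseparable*: no decidable set contains one and is disjoint from the other [13]. In particular, both are undecidable.

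## III. PROBLEM FORMULATION

We use the model of [1] with one storage device and unit time step. Stored energy is multiplied by the discharging efficiency, so that only the round-trip efficiency $\eta\in(0,1]$ appears:

$$\mathbf P:\quad \min\ \sum_{t=1}^T\sum_{i=1}^N C_i(p_{i,t}) \tag{1a}$$

subject to

$$\sum_{i=1}^N p_{i,t}+p_t^+-p_t^-=D_t, \tag{1b}$$

$$-r_i^-\le p_{i,t}-p_{i,t-1}\le r_i^+, \tag{1c}$$

$$p_i^{\min}\le p_{i,t}\le p_i^{\max}, \tag{1d}$$

$$0\le p_t^+\le P^+,\qquad 0\le p_t^-\le P^-, \tag{1e}$$

$$E_t=E_{t-1}-p_t^++\eta p_t^-,\qquad 0\le E_t\le E^{\max}, \tag{1f}$$

$$p_t^+p_t^-=0, \tag{1g}$$

$$E_T=E_0. \tag{1h}$$

The costs $C_i$ are strictly convex quadratics, and $p_{i,0}$ and $E_0$ are given. Dropping (1g) gives the convex problem $\mathbf P'$ of [1].

The *state* at time $t$ is $(E_t,p_{1,t},\dots,p_{N,t})$, and the sequence of states of a schedule is its *trajectory*. A schedule *serves* a finite or infinite load if it satisfies (1b)–(1f), and also (1g) when we consider $\mathbf P$. *Feasibility* of $\mathbf P$ or $\mathbf P'$ additionally requires (1h). The adequacy condition used in [1] is

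$$\sum_i p_i^{\min}\le D_t\le\sum_i p_i^{\max}. \tag{2}$$

### A. The Universal System

For $d\ge1$ and rational $\eta\in(0,1]$, let $N=6d+6$ and $m=\lceil 9/\eta\rceil$, and put $S_i=(m+1)(i+1)(N+1-i)$. The system $\Sigma(d,\eta)$ has the parameters

$$
\begin{aligned}
&r_i^-=(m+1)(i+1), && r_i^+=(m+1)(N+1-i),\\
&p_i^{\min}=0,\quad p_i^{\max}=S_i+2m, && p_{i,0}=S_i+m,\\
&P^+=6(N+1),\quad P^-=8/\eta, && E^{\max}=8(N+1)+4,\quad E_0=2.
\end{aligned}\tag{3}
$$

## IV. UNIVERSALITY AND ITS CONSEQUENCES

Loads will be concatenations of daily profiles of a common length $H$. We write a load as the word formed by the names of its days. The main result is proved in Appendix A.

**Theorem 1:** Given finitely many relations $R_j$ of dimension $d$, one can compute a day length $H$, a rational profile $j$ for each $R_j$, a rational closing profile $\mathsf f$, and an injective linear map $\iota:\mathbb R^d\to\mathbb R^{N+1}$ with the following properties on $\Sigma(d,\eta)$, for both $\mathbf P$ and $\mathbf P'$.

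1. For every infinite word $j_1j_2\cdots$, the trajectories serving this load correspond one-to-one to the paths for $R_{j_1},R_{j_2},\dots$ with $s_0=0$.
2. For every finite word $j_1\cdots j_n$, the feasible trajectories for the load $j_1\cdots j_n\mathsf f$ correspond one-to-one to the paths for $R_{j_1},\dots,R_{j_n}$ with $s_0=s_n=0$.

The correspondence is affine, and the state after day $k$ is the initial state plus $\iota(s_k)$. The component of $\iota(s)$ for generator 1 is a fixed rational $\kappa>0$ times the first coordinate of $s$. All profiles other than $\mathsf f$ satisfy (2).

*Remark 1:* Take the relations $\{0\}\times Q$ and $Q\times\{0\}$. Then every rational polytope $Q\subseteq[0,1]^d$ is affinely isomorphic to the set of feasible trajectories of $\Sigma(d,\eta)$ for some load.

### A. No Computable Look-Ahead

**Theorem 2:** For every rational $\eta\in(0,1]$, the 60-generator system $\Sigma(9,\eta)$ has five fixed daily profiles $1,2,\mathsf c,\mathsf r,\mathsf f$ such that the following hold for both $\mathbf P$ and $\mathbf P'$. Here $w$ ranges over nonempty words in $\{1,2\}$.

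1. It is undecidable whether the load $w\mathsf{rrr}\cdots$ can be served.
2. Every load $\mathsf cw\mathsf{rrr}\cdots$ can be served. However, no algorithm, given $w$, always returns a rational number at distance less than $\kappa/2$ from the value of $p_{1,H}$ in some serving schedule.
3. Feasibility for the loads $w\mathsf r^n\mathsf f$ is complete for polynomial time under logarithmic-space reductions. Given $w$, it is undecidable whether some $n$ gives a feasible instance.

*Proof:* Appendix B constructs two machines $\mathcal S_0,\mathcal S_1$ that simulate $U$. Machine $\mathcal S_\nu$ comes to rest if $U$ answers $\nu$, gets stuck if $U$ answers $1-\nu$, and otherwise keeps computing. Their configurations have codes in $[0,1]^4$, and the rest configuration has code 0. The same appendix gives relations $W_1,W_2$, which write an input symbol, and relations $G_0,G_1$. By Lemma 2, a $G_\nu$-path that starts at a code, and is infinite or ends at a code, is exactly a run of $\mathcal S_\nu$.

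For relations $A_0,A_1$ of dimension 4, let $A_0\oplus A_1$ consist of all pairs

$$\Big(\big(\theta,(1-\theta)s,\theta\hat s\big),\ \big(\theta,(1-\theta)s',\theta\hat s'\big)\Big)$$

with $\theta\in[0,1]$, $(s,s')\in A_0$ and $(\hat s,\hat s')\in A_1$. This is the convex hull of two rational polytopes, so it is a relation of dimension 9. Along a path, $\theta$ is constant. After rescaling, the second block is an $A_0$-path if $\theta<1$, and the third is an $A_1$-path if $\theta>0$.

Apply Theorem 1 to

$$R_a=W_a\oplus W_a\ \ (a=1,2),\qquad R_{\mathsf r}=G_0\oplus G_1,\qquad R_{\mathsf c}=\{(0,(\theta,0,0)):0\le\theta\le1\}.$$

Without day $\mathsf c$ we have $\theta=0$. Thus $w\mathsf{rr}\cdots$ can be served exactly when $U$ does not answer 1 on $w$. This proves part 1.

Likewise, $w\mathsf r^n\mathsf f$ is feasible exactly when $\mathcal S_0$ is at rest after $n$ steps. This can be checked in polynomial time. Every polynomial-time language reduces to it by encoding a machine and its input in $w$ and taking $n$ polynomially large. Some $n$ works exactly when $U$ answers 0. This proves part 3.

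Day $\mathsf c$ chooses $\theta$, and $p_{1,H}=p_{1,0}+\kappa\theta$. At most one machine gets stuck, so $\theta=0$ or $\theta=1$ gives an infinite path. Answer 0 forces $\theta=0$, and answer 1 forces $\theta=1$. Comparing the output of an algorithm as in part 2 with $p_{1,0}+\kappa/2$ would therefore separate two recursively inseparable sets. ∎

*Remark 2:* For rational data, the optimal generator outputs of $\mathbf P'$ are computable. Hence every computable rule for choosing the window and the terminal energy fails on some load in part 2. It produces either an infeasible problem or a first day that cannot be continued.

### B. Convergence Time of the Consensus and Gradient Algorithm

In Algorithm 1 of [1], each of the $N+1$ devices holds a price vector $\lambda_i(k)\in\mathbb R^T$, initially zero. It chooses an injection $p_i(k)$ that minimizes its cost minus $\lambda_i(k)'p_i$ under its own constraints in $\mathbf P'$. With the load split equally, it then updates

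$$\lambda_i(k+1)=\lambda_i(k)-\beta\sum_v L_{iv}\lambda_v(k)-\alpha_k\Big(p_i(k)-\frac{D}{N+1}\Big). \tag{4}$$

Here $L$ is the Laplacian of a connected undirected graph and $0<\beta<2/\|L\|$. The positive steps $\alpha_k$ decrease, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Let $J(k)$ be the generation cost of iterate $k$, and let $J^*$ be the optimal cost.

**Theorem 3:** Fix a rational $\eta\in(0,1]$, the graph, $\beta$ and the steps. On the 12-generator system $\Sigma(1,\eta)$ there are fixed quadratic costs and feasible instances with $T\to\infty$, built from three fixed daily profiles, such that:

1. Every optimal multiplier of (1b) in $\mathbf P'$ has norm $2^{\Omega(T)}$.
2. If $|J(k)-J^*|\le1/2$ for all $k\ge K_0$, then $\sum_{k<K_0}\alpha_k\ge2^{\Omega(T)}$.

Thus $K_0\ge2^{\Omega(T)}$. For the harmonic steps $\alpha_k=\Theta(1/k)$ suggested in [1], $K_0\ge2^{2^{\Omega(T)}}$.

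The proof is in Appendix C. In these instances an exponentially small imbalance buys a constant saving.

### C. Tractable Special Cases

Both ramping and storage are needed for undecidability.

**Proposition 1:** Fix rational device data and finitely many rational daily profiles. Remove either the storage device or the constraints (1c). Then the finite words that can be served form a regular language. For an eventually periodic load, one can decide whether it can be served and, if so, compute a serving schedule.

*Proof:* Without storage, put $g_{i,t}=p_{i,t}-p_{i,t-1}$ and $D_0=\sum_ip_{i,0}$. The constraints are variable bounds together with

$$p_{i,t-1}+g_{i,t}-p_{i,t}=0,\qquad -\sum_i g_{i,t}=D_{t-1}-D_t.$$

Without ramp limits, the attainable increments $g_t=E_t-E_{t-1}$ form a possibly empty interval with rational endpoints depending only on $D_t$. The constraints are then variable bounds together with $E_{t-1}+g_t-E_t=0$.

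Both matrices are totally unimodular. After one scaling makes all data integral, every finite load that can be served is served through integer states (integer energies in the second case). There are finitely many of these, so they define a finite automaton. By König's lemma, an infinite load can be served exactly when the automaton has an infinite run on it. For an eventually periodic load, this is a search for a reachable cycle in a finite graph. ∎

Exact balance also matters. Consider any system with positive ramp and power limits whose initial state is within its bounds. Put $W=P^++P^-+\sum_i(p_i^{\max}-p_i^{\min})$ and

$$\rho=\max\Big\{\max_i\frac{p_i^{\max}-p_i^{\min}}{\min(r_i^+,r_i^-)},\ \frac{E^{\max}}{\min(P^+,\eta P^-)}\Big\}.$$

**Proposition 2:** In $\mathbf P'$, suppose a schedule serves a prefix followed by $n\ge\max(1,\rho)$ copies of one day. From it one can construct an infinite schedule, for that day repeated forever after the prefix, that satisfies (1c)–(1f) and has imbalance at most $2W\rho/n$ in every period.

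*Proof:* Let $z_1,\dots,z_n$ be the schedules of the repeated days, each including its initial state. Let $\sigma_0,\dots,\sigma_n$ be their boundary states. Keep the prefix, and on the $k$th repeated day use

$$\Big(1-\frac{k-1}{n}\Big)z_k+\frac1n\sum_{j<k}z_j\quad(k\le n),$$

repeating the last of these afterwards. Each day is served, by convexity. After day $k$ the state jumps by $(\sigma_0-\sigma_{\min(k,n)})/n$.

Now mix the whole schedule, with weight $\gamma=\rho/n$, with the idle schedule that stays at the initial state. This frees a fraction $\gamma$ of each ramp and storage power limit. By the definition of $\rho$, that suffices to absorb each jump in the next period. The mixing and the extra storage power each add at most $\gamma W$ to the imbalance. ∎

## V. CASE STUDY

We illustrate the basic step of Appendix A by hand. Take $d=1$ and $\eta=0.64$, the round-trip efficiency of the first storage device in [1]. Then $N=12$ and $m=15$. Generator 1 starts at 399 with ramp limits $-32$ and $+192$. Generator 2 starts at 543 with limits $-48$ and $+176$. Table I shows the end of a 15-period round.

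**TABLE I. The last five periods of MOVE(1)**

| Period | 11 | 12 | 13 | 14 | 15 |
|---|---|---|---|---|---|
| Level $\ell_t$ | 3 | 1 | 2 | $-1$ | 0 |
| Price $\pi_t$ | $-2$ | 1 | $-3$ | 1 | 13 |
| $p_{1,t}$ | 47 | $47+\xi$ | $15+\xi$ | $207+\xi$ | $399+\xi$ |
| $p_{2,t}$ | 15 | 191 | $191-\xi$ | $367-\xi$ | $543-\xi$ |
| $p_t^+-p_t^-$ | $-12.5$ | $4-\xi$ | $-12.5$ | 14 | 78 |
| $E_t$ | 90 | $86+\xi$ | $94+\xi$ | $80+\xi$ | $2+\xi$ |

The total injection in each period is independent of $\xi$, so the load leaves $\xi$ free. At the end, the same $\xi$ has been written into three state variables. A variable in a network flow links only two. This three-way link is what lets the devices copy and add numbers.

## VI. CONCLUSIONS

Ramp-limited generators with one storage device can emulate every polytopic control system, with the load as the program. Under exact balance, the model therefore has no computable safe look-ahead, and the consensus and gradient iteration has no subexponential worst-case bound on its settling time. We have not tried to minimize the number of generators. The smallest number for which undecidability holds, and the case of symmetric ramp limits, remain open.

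## APPENDIX A
## PROOF OF THEOREM 1

We first compile relations into programs for a simple register machine. We then build loads that force the devices to run those programs.

### A. Register Programs

The registers are $e=(e_0,e_1,\dots,e_N)\in\mathbb R^{N+1}$. A *program* is a finite list of instructions of two kinds.

- MOVE$(j)$, for $1\le j<N$, chooses any real $\xi$, adds it to $e_0$ and $e_j$, and subtracts it from $e_{j+1}$.
- A *test* $e_i\le c$ or $e_i\ge c$, with rational $|c|\le1$, changes nothing and can be executed only if it holds. An equality is tested by two inequalities.

Define

$$V(e)=e_0-\sum_{i=1}^N(N+1-i)e_i .$$

**Lemma 1:** One can compute a rational $\kappa>0$, an injective linear map $\iota$, and programs of equal length, one for each $R_j$, such that:

1. $V(\iota(s))=0$, register 0 of $\iota(s)$ is zero, and register 1 is $\kappa$ times the first coordinate of $s$.
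2. Every execution of program $j$, from any initial vector, starts at $\iota(s)$ and ends at $\iota(s')$ for some $(s,s')\in R_j$.
3. Each $(s,s')\in R_j$ arises from exactly one execution. This execution depends linearly on $(s,s')$, stays in $[-1,1]^{N+1}$, and has $e_1\ge0$ throughout.

*Proof:* Divide $e_1,\dots,e_N$ into $2d+2$ consecutive triples, called *cells*. For cell $a$, put $u_a=e_{3a-2}$ and $v_a=-e_{3a}$. We use only the two moves inside each cell. MOVE$(3a-2)$ *frees* $u_a$, and MOVE$(3a-1)$ *frees* $v_a$. Freeing changes that variable arbitrarily, changes $e_0$ by the same amount, and leaves all other $u$'s and $v$'s fixed.

To *clear* a cell, free both its variables and test that its three registers vanish. Each program below clears every cell at some point. Since the sum of a cell never changes, it is zero throughout any execution. The middle register of cell $a$ is thus $v_a-u_a$, so we can test $v_a=u_a$. Also,

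$$V(e)=e_0-\sum_a(u_a+v_a).$$

Let $z=2d+2$ be a scratch cell. For integers $n_a$, define the subroutine CHECK$(\sum_{a<z}n_au_a\le c)$ as follows. It first tests that $e_0$, $u_z$ and all $v_a$ vanish. Then, for each $a<z$, it repeats these two lines $|n_a|$ times, exchanging the roles of $u_z$ and $v_z$ when $n_a<0$:

- Free $v_a$ and $v_z$, then test $v_a=u_a$ and $e_0=0$.
- Free $v_a$ and $u_z$, then test $v_a=0$ and $e_0=0$.

The tests determine every choice. The only net effect of one repetition is to add $\operatorname{sign}(n_a)u_a$ to $u_z$ and its negative to $v_z$. Finally, the subroutine tests $u_z\le c$ and clears cell $z$, which leaves $e_0=0$ because $u_z+v_z=0$. So CHECK can be executed exactly when its initial tests and the stated inequality hold. Its execution is then unique and restores the original vector.

Let $\iota(s)$ be the vector with zero cell sums for which

$$(u_1,\dots,u_d)=\kappa s,\qquad u_{2d+1}=-(u_1+\dots+u_d),$$

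while $e_0$ and all other $u$'s and $v$'s vanish. This gives part 1. Let FORM be the sequence of CHECKs of $u_{d+1}=\dots=u_{2d}=0$ and $u_1+\dots+u_d+u_{2d+1}=0$. Among vectors with zero cell sums, it accepts exactly the range of $\iota$.

Describe $\kappa R_j$ by inequalities whose integer coefficients do not depend on $\kappa$. Program $j$ is:

1. FORM.
2. Free $u_{d+1},\dots,u_{2d+1}$. CHECK each inequality of $\kappa R_j$ on $(u_1,\dots,u_{2d})$.
3. Clear cells $1,\dots,d$ and $2d+1$. Free $u_1,\dots,u_d$ and $u_{2d+1}$. CHECK $u_a=u_{d+a}$ for $a\le d$.
4. Clear cells $d+1,\dots,2d$. Free $u_{2d+1}$. FORM.

Step 2 chooses $s'$ and verifies $(s,s')\in R_j$. Steps 3 and 4 replace $s$ by $s'$. Each time $u_{2d+1}$ is freed outside a clearing, the next test $e_0=0$ sets it so that $\sum_au_a=0$. Hence the execution is determined by $(s,s')$, and every register value is $\kappa$ times a fixed linear function of $(s,s')$.

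A small rational $\kappa$ puts all values and thresholds in $[-1,1]$. Register $e_1=u_1$ only ever holds zero or the first coordinate of $\kappa s$ or $\kappa s'$. Appending tests $e_0\le1$ equalizes the lengths. ∎

### B. Construction of the Loads

We define a *reference schedule*, marked by bars, and take its total injection as the load. The reference obeys the ramp and storage power limits but may leave the bounds on the state.

A *round* has $N+3$ periods, each with a *level* $\ell_t$. In a *plain round* the levels are

$$N+1,\ N,\ \dots,\ 1,\ -1,\ 0.$$

A *move round for $j$* exchanges the positions of the levels $j+1$ and $j$. Define the *price* $\pi_t=\ell_{t+1}-\ell_t$, where the level following any round is $N+1$. Then $\pi_t=N+1$ at level 0. We have $\pi_t=1$ at level $-1$, and at level $j$ of a move round for $j$. In all other periods $\pi_t<0$.

The reference follows these rules.

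- Generator $i$ falls by $r_i^-$ if $\ell_t>i$, rises by $r_i^+$ if $\ell_t<i$, and holds its output if $\ell_t=i$.
- The storage only charges, at $P^-$, if $\pi_t<0$. It only discharges, at $P^+$, if $\pi_t>1$.
- If $\pi_t=1$, the storage only discharges. In a plain round the amount is $2(N+1)$. In a move round it is 4 at level $j$ and $2(N+1)-12$ at level $-1$.

Generator $i$ falls in $N+1-i$ periods and then rises in $i+1$ periods. It therefore goes from $S_i+m$ down to $m$ and back. In a plain round the stored energy goes from 2 up to $8(N+1)+2$ and back. In a move round it stays in that range, and its net change is

$$8N-4-\big(2(N+1)-12\big)-6(N+1)=0.$$

Number the storage as device 0, and put $m_0=2$ and $m_i=m$ for $i\ge1$. In a plain round, device $i$ comes within exactly $m_i$ of each of its two bounds. In a move round it comes no closer.

A plain round can be modified to *shift* device $i$ by $h$, where $|h|\le m_i+1$. A generator then changes by $h$ instead of holding. The storage discharges $2(N+1)-h$ at level $-1$. Levels and prices are unchanged.

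Each instruction becomes two rounds.

- MOVE$(j)$ is a move round for $j$ followed by a plain round.
- A test on $e_i$ is a round shifting device $i$ by $h$, followed by one shifting it by $-h$. We take $h=m_i-c$ for $e_i\le c$, and $h=-m_i-c$ for $e_i\ge c$.

The reference returns to the initial state after every instruction. Profile $j$ is the load obtained from program $j$. The closing profile $\mathsf f$ has the same length and consists of plain rounds, except that its last round shifts every generator by $m$. Its reference ends with every generator at $p_i^{\max}$ and the energy at $E_0$.

Outside $\mathsf f$, at most one generator is shifted at a time, and it leaves its range by at most 1. Each of the others stays at least $m$ inside its range. Since $(N-1)m-1\ge\max(P^+,P^-)$, condition (2) holds.

For any schedule, define the deviations

$$e_{0,t}=E_t-\bar E_t,\qquad e_{i,t}=p_{i,t}-\bar p_{i,t},\qquad e_t^\pm=p_t^\pm-\bar p_t^\pm .$$

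Suppose the deviation $e_i$ of the tested device is constant during a test. The device passes through both extremes of its swing with the shift and without it. Its bounds are therefore equivalent to

$$|e_i|\le m_i\quad\text{and}\quad|e_i+h|\le m_i. \tag{5}$$

These imply the tested inequality. Conversely, the tested inequality and $|e_i|\le1$ imply (5), because $|c|\le1$ and $m_i\ge2$.

### C. Every Path Gives a Schedule

Given a path, take the executions from Lemma 1 and let the deviations equal the registers. For MOVE$(j)$ with amount $\xi$, generator $j$ changes by $\xi$ in its holding period, while the storage discharges $4-\xi$. In the next period, generator $j+1$ changes by $-\xi$. All other ramps and storage powers equal the reference.

Balance holds in every period. Since $|\xi|\le2$, all ramp and storage power limits hold. The state bounds hold by the margins $m_i$ and by (5). The storage never charges and discharges together, so (1g) holds. If $s_n=0$, following the reference on the closing day also gives (1h).

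### D. Every Schedule Gives a Path

Consider any serving schedule for $\mathbf P'$. Put $g_t=\sum_{i\ge1}e_{i,t}$. Balance gives $g_t=e_t^--e_t^+$. Define

$$V_t=e_{0,t}+\sum_{i=1}^N(i-\ell_{t+1})e_{i,t},$$

which equals $V(e)$ between rounds. By (1f) and balance,

$$V_t-V_{t-1}=\sum_{i=1}^N(i-\ell_t)(e_{i,t}-e_{i,t-1})+(\pi_t-1)e_t^++(\eta-\pi_t)e_t^-. \tag{6}$$

Every term on the right is nonpositive. If $i>\ell_t$, the reference rises at its limit, so $e_{i,t}\le e_{i,t-1}$. The case $i<\ell_t$ is symmetric. For the storage there are three cases.

- If $\pi_t<0$, then $e_t^+\ge0$ and $e_t^-\le0$.
- If $\pi_t>1$, then $e_t^+\le0$ and $e_t^-\ge0$.
- If $\pi_t=1$, the $e_t^+$ term vanishes and $e_t^-\ge0$.

Thus $V_t$ is nonincreasing, with $V_0=0$. Call a stretch of the schedule *tight* if $V_t$ is constant on it. In a tight period all terms of (6) vanish, which has three consequences.

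- Only generator $\ell_t$, if there is one, can change its deviation.
- If $\pi_t\ne1$, then $e_t^+=e_t^-=0$, and so $g_t=0$.
- In all cases $(1-\eta)e_t^-=0$, and so $e_{0,t}-e_{0,t-1}=g_t$.

Consider a tight round with arbitrary initial deviations. In its first period no generator deviation changes, and $g_t=0$. While the price stays negative, $g_t$ stays zero and at most one generator can change, so nothing changes. At level $j$ of a move round, $e_j$ changes by some $\xi$. Then $g_t=\xi$, so $e_0$ also changes by $\xi$. The next period has level $j+1$ and a negative price, which forces $e_{j+1}$ to change by $-\xi$. In the last two periods no generator can change, so $g_t=0$ and $e_0$ is constant.

Hence a tight move round executes MOVE$(j)$, and all other tight rounds preserve the deviations. By (5), *a tight day $j$ is an execution of program $j$*. It remains to show that every day is tight.

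*Finite horizon.* At the end of the closing day, (1d) gives $e_{i,T}\le0$ for $i\ge1$, and (1h) gives $e_{0,T}=0$. Hence $V_T\ge0=V_0$. The whole schedule is therefore tight, and all final deviations vanish. The closing day preserves deviations, so Lemma 1 gives a path with $s_0=s_n=0$.

*Infinite horizon.* The values of $V$ at day boundaries are bounded and nonincreasing, so they have a limit $V_\infty\le0$. Some profile $j$ occurs infinitely often. The one-day schedules serving it, with their initial states, form a compact set. A subsequence of these days thus converges to a one-day schedule with value $V_\infty$ at both ends. That schedule is tight, so it executes program $j$. By Lemma 1, it starts at some $\iota(s)$, where $V=0$. Hence $V_\infty=0$, and the original schedule is tight from the start. Lemma 1 again gives a path.

In both cases, part 3 of Lemma 1 shows that the path determines the trajectory, and does so affinely. ∎

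## APPENDIX B
## A CONVEX RELATION THAT FOLLOWS A MACHINE

Encoding a machine as a piecewise affine map is classical [14], [15]. We need the convex hull of its graph to admit no spurious infinite paths. For this we lift configurations to a parabola and track their defect from it. Monniaux [8] uses a related defect argument for invariants. We give a full proof but claim no priority for the resulting statement about general polytopes.

A *sweeping machine* has states $0,\dots,Q-1$, symbols $1,\dots,A$, and a partial table of rules $(q,a)\mapsto(q',\omega)$. Here $0\le a\le A$ and $\omega$ is a word. With $\varnothing$ denoting the empty word, its steps are

$$(q,a\sigma,\tau)\to(q',\sigma,\omega\tau)\quad(a\ge1),\qquad (q,\varnothing,\tau)\to(q',\omega\tau,\varnothing)\quad(a=0).$$

It is *stuck* if the required rule is missing.

One pass reads the current word and writes it back in reverse. By keeping a bounded window of symbols in its state, the machine can perform one step of $U$ per pass, with the head position marked in the word. The overhead is polynomial.

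Let $\mathcal S_\nu$ simulate $U$ in this way from $(0,\varnothing,w^{\rm rev})$, with the rule $(0,0)\mapsto(0,\varnothing)$. On answer $\nu$ it erases the word and enters the *rest* configuration $(0,\varnothing,\varnothing)$, where it loops. On answer $1-\nu$ it gets stuck. State 0 is not used during the simulation. We take the same $Q$ and $A\ge2$ for both machines.

Let $M=Q(A+1)$ and $B=12M$. Put $\langle\varnothing\rangle=0$, $\langle a\sigma\rangle=a/M+\langle\sigma\rangle/B$ and $c_{q,a}=((A+1)q+a)/M$. The *code* of $(q,\sigma,\tau)$ is

$$(x,x^2,y,y^2)\in[0,1]^4,\qquad x=c_{q,0}+\langle\sigma\rangle,\quad y=\langle\tau\rangle .$$

The rule $(q,a)\mapsto(q',\omega)$ acts by

$$
\begin{aligned}
a\ge1:&\quad x'=c_{q',0}+B(x-c_{q,a}), && y'=\langle\omega\rangle+B^{-|\omega|}y,\\
a=0:&\quad x'=c_{q',0}+\langle\omega\rangle+B^{-|\omega|}y, && y'=0 .
\end{aligned}
$$

Extend it to an affine map of $(x,X,y,Y)$ by expanding $x'^2$ and $y'^2$ and replacing $x^2,y^2$ by $X,Y$. The *piece* of the rule is the part of the graph of this map inside $[0,1]^8$ on which

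- $c_{q,a}\le x\le c_{q,a}+1/(2M)$, if $a\ge1$;
- $x=c_{q,0}$ and $X=c_{q,0}^2$, if $a=0$.

A code lies in the domain of a piece exactly when that rule applies, and its image is then the next code. The $x$-ranges of different pieces are at least $1/(2M)$ apart.

Let $G$ be the convex hull of the pieces, written $G_\nu$ for $\mathcal S_\nu$. Let $W_a$ be the graph, inside $[0,1]^8$, of the same kind of extension of $x'=x$, $y'=a/M+y/B$. Applied to the origin along $w$, the relations $W_a$ produce the code of $(0,\varnothing,w^{\rm rev})$.

**Lemma 2:** The codes of a run form a $G$-path. Conversely, a $G$-path that starts at a code, and is infinite or ends at a code, consists of the codes of a run.

*Proof:* The first claim holds by construction. For the second, put

$$\phi=x^2-X,\qquad \psi=|y^2-Y|,\qquad \Psi=\phi-\psi .$$

On a piece with $a\ge1$, we have $\phi(s')=B^2\phi(s)$ and $\psi(s')\le\psi(s)$. On a piece with $a=0$, we have $\phi(s)=0$, $\phi(s')\ge-\psi(s)$ and $\psi(s')=0$. So every piece satisfies

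$$\Psi(s')\ge B^2\phi(s)-\psi(s). \tag{7}$$

Write $(s,s')\in G$ as $\sum_r\mu_r(s_r,s_r')$, a convex combination with at most one point from each piece. Put $\delta=1-\max_r\mu_r$. The separation of the pieces gives

$$\sum_r\mu_r\phi(s_r)-\phi(s)=\frac12\sum_{r,l}\mu_r\mu_l(x_r-x_l)^2\ge\frac{1-\sum_r\mu_r^2}{8M^2}\ge\frac{\delta}{8M^2}. \tag{8}$$

On the unit cube, $\phi$ and $\psi$ take values in $[-1,1]$ and are 3-Lipschitz in the maximum norm. Compare with the point of largest weight. For either function, the value at the convex combination then differs from the weighted average of the values by at most $3\delta+2\delta=5\delta$. This holds for both $s$ and $s'$. Using (7), (8) and $B^2/(8M^2)=18$, we obtain

$$
\begin{aligned}
\Psi(s')&\ge\sum_r\mu_r\Psi(s_r')-10\delta\\
&\ge B^2\phi(s)+18\delta-\psi(s)-15\delta\\
&\ge B^2\Psi(s)+3\delta .
\end{aligned}
$$

Codes have $\Psi=0$, so $\Psi\ge0$ along the path. After any step with $\delta>0$, $\Psi$ is positive and grows geometrically. Since $\Psi\le1$, such a path is finite, and it cannot end at a code. On the paths in the statement, therefore, $\delta=0$ at every step. Each step lies in a single piece, and by induction the path follows the machine. ∎

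## APPENDIX C
## PROOF OF THEOREM 3

Apply Theorem 1 with $d=1$ to $R_1=\{0\}\times[0,1]$ and $R_2=\{(s,s/2):0\le s\le1\}$. Take the load consisting of day 1, then $n$ copies of day 2, then $\mathsf f$, so that $T=(n+2)H$. The only path ending at zero is the zero path. Hence the reference is the only feasible trajectory, and its cost is $J^*$. Constants below do not depend on $n$.

*A cheaper schedule with tiny imbalance.* Let $p^\circ$ follow the path $0,1,\frac12,\dots,2^{-n}$ as in part C of Appendix A. In the first round of $\mathsf f$, each generator drops its remaining deviation in its holding period, while the storage follows the reference. All device constraints hold, including (1h). The imbalance vector $\zeta^\circ=\sum_ip_i^\circ-D$, summed over all devices, has norm $O(2^{-n})$.

Take $C_1(p)=p^2$ and $C_i(p)=p^2+bp$ for $i\ge2$. The deviations on day $j$ are $O(2^{-j})$. So the quadratic terms raise the cost of $p^\circ$ above $J^*$ by at most a constant $c_0$ independent of $b$.

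Before the closing day, $g_t=e_{0,t}-e_{0,t-1}$, and $e_0$ vanishes at day boundaries. Hence $\sum_{t\le T}g_t=O(2^{-n})$. Also $e_{1,t}\ge0$ and $e_{1,H}=\kappa$. For large $n$, the linear terms therefore contribute

$$b\sum_t(g_t-e_{1,t})\le-b\kappa/2 .$$

Fix a rational $b\ge2(c_0+1)/\kappa$. Then $p^\circ$ has cost $J^\circ\le J^*-1$.

An optimal multiplier $\lambda^*$ satisfies $J^*\le J^\circ+\|\lambda^*\|\,\|\zeta^\circ\|$ by Lagrangian duality. This proves part 1.

*The iteration.* We use the decomposition into average and disagreement from [1]. Let $\bar\lambda(k)$ be the average price, $\zeta(k)=\sum_ip_i(k)-D$, and $A_K=\sum_{k<K}\alpha_k$. All injection vectors have norm $O(\sqrt T)$. Comparing each local minimizer with $p_i^\circ$ and summing gives

$$J(k)-J^\circ\le\bar\lambda(k)'\zeta(k)-\bar\lambda(k)'\zeta^\circ+\sum_i\big(\lambda_i(k)-\bar\lambda(k)\big)'\big(p_i(k)-p_i^\circ\big). \tag{9}$$

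By (4), $\bar\lambda(k+1)=\bar\lambda(k)-\alpha_k\zeta(k)/(N+1)$. Taking squared norms and telescoping from $\bar\lambda(0)=0$ yields

$$\sum_{k<K}\alpha_k\bar\lambda(k)'\zeta(k)\le\frac{\sum_k\alpha_k^2\|\zeta(k)\|^2}{2(N+1)}=O(T).$$

The same recursion gives $\|\bar\lambda(k)\|=O(\sqrt T A_K)$ for $k<K$.

The matrix $I-\beta L$ contracts disagreement by a factor $\mu<1$. Hence

$$\|\lambda_i(k)-\bar\lambda(k)\|\le O(\sqrt T)\sum_{j<k}\alpha_j\mu^{k-1-j}.$$

Since $2\alpha_j\alpha_k\le\alpha_j^2+\alpha_k^2$, the last term of (9) has $\alpha_k$-weighted sum $O(T)$. Altogether,

$$\sum_{k<K}\alpha_k\big(J(k)-J^\circ\big)\le O(T)+O\big(\sqrt T\,2^{-n}A_K^2\big). \tag{10}$$

For $k\ge K_0$ we have $J(k)-J^\circ\ge1/2$, and for all $k$ we have $|J(k)-J^\circ|=O(T)$. So the left side of (10) is at least $A_K/2-O(T)A_{K_0}$. Take the first $K$ with $A_K\ge2^{n/2}$. Then $A_K\le2^{n/2}+\alpha_0$, and (10) gives

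$$2^{n/2}\le O(T)\,(1+A_{K_0}).$$

As $T=(n+2)H$, this proves part 2. The bounds on $K_0$ follow from $A_K\le\alpha_0K$ in general, and from $A_K=O(\log K)$ for harmonic steps. ∎
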